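\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}
\title{\LARGE \bf A Square-Root Law for the Cost of Stabilization by Linear Time Invariant Controllers with Few Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the worst-case optimal cost of control depends on the number of links in the signal structure of a linear time invariant controller. Links are scalar filters of any order, and relay nodes are allowed. We consider continuous-time plants with at most $n$ states, inputs and outputs whose data, together with some centralized stabilizing design, are bounded by $\kappa$. For large $n$, $\kappa\ge n$, and $m$ at least a constant multiple of $n$, the worst-case optimal $H_2$ or $H_\infty$ cost with $m$ links is $\kappa^{\Theta(1+n/\sqrt m)}$. The upper bound comes from a sequential design with stable links of order $O(n)$. The lower bound holds for all topologies at once, for plants that even a diagonal controller can stabilize. It also shows that, for a large fixed $\kappa$, a worst-case cost polynomial in $n$ requires $\Omega(n^2/\log^2 n)$ links.
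\end{abstract}

\section{Introduction: The Price of Structure}

A distributed controller is a network of filters, and each of its links has to be built and maintained. A designer therefore wants to know how much closed-loop performance a given number of links can buy.

The sparsity of the controller's transfer function does not count these links, since a single cycle through all the nodes already has a full transfer function. For this reason Rai and Warnick \cite{RW} proposed to constrain the controller's {\em signal structure}, the graph of direct dependencies among its signals. They gave a procedure that designs one link at a time, aiming only at stability. They closed by noting that it has no performance guarantee and that the orders of its links can grow exponentially.

In this paper we ask what guarantee is possible for any procedure and any structure with $m$ links. Take plants of dimension at most $n$ whose data and centralized design are bounded by $\kappa$, in a sense made precise below. For large $n$, $\kappa\ge n$, and $m$ at least a constant multiple of $n$, we show that
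\[
\log(\text{worst-case optimal cost})=\Theta\Big(\Big(1+\frac{n}{\sqrt m}\Big)\log\kappa\Big),
\]
for both the $H_2$ (LQG) and the $H_\infty$ cost. Thus $O(n)$ links are enough for stability, but the logarithm of the cost is then about $\sqrt n$ times its centralized value. To halve that logarithm one needs, in order of magnitude, four times as many links.

The square root has a simple explanation. Unstable poles and zeros can force the determinant of the sensitivity function to reach $\kappa^{\Omega(n)}$. A centralized controller spreads this amplification over all directions. With $m$ parameters, however, one can lower the rank of a generic matrix by only about $\sqrt m$. A controller with $m$ links must therefore put the amplification into about $\sqrt m$ directions. Conversely, $m$ links pay for a fully connected core of about $\sqrt m$ nodes, and we show that $O(n)$ further links let such a core control the whole plant.

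The results concern linear time invariant (LTI) controllers with scalar links. The upper bound uses relay nodes, and the plants in the lower bound are dense and random. The next section reviews related work, and the one after it sets up the model. We then give the design procedure, the main result and its proof, followed by examples and conclusions.

\section{Related Work}

The existence of structured stabilizing controllers is governed by fixed modes \cite{WD}, which were characterized by rank conditions in \cite{AC}. A constructive treatment of arbitrary sparsity patterns is given in \cite{AR}. In \cite{PS} the rank conditions are interpreted as min-cut conditions, including for control over LTI relay networks. In \cite{CM} static feedback is used to make a plant controllable and observable from one station, which then stabilizes it. Our architecture is a quantitative version of that idea. These works decide whether stabilization is possible, and do not determine its cost in terms of the number of links.

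Optimal structured controllers can be found by convex programming under quadratic invariance \cite{RL}, and convex designs with signal structure constraints appear in \cite{NRF}. In \cite{LFJ,MC} regularization is used to explore the tradeoff between sparsity and performance for a given plant. Analytic limitations are known for consensus networks \cite{SM}, for local feedback on lattices \cite{TMSB}, and for plants with few actuators \cite{PZB,SR}. Our lower bound leaves the topology free and lets the controller use every sensor and actuator. We know of no earlier matching bounds in this setting.

The lower bound combines the classical constraints imposed by unstable poles and zeros \cite{FL} with a quantitative form of the dimension count behind Valiant's matrix rigidity \cite{Val}.

The upper bound is related to recent numerical linear algebra. Random perturbations are known to regularize the small singular values of a matrix, both when they are dense \cite{BGKS} and when they are sparse or structured \cite{SSZ,CDDR}. Condition numbers exponential in the depth were proved for sparse block Krylov matrices in \cite{PV,Nie}, notably for symmetric matrices with separated eigenvalues. Nie \cite{Nie} also derives least singular value bounds from anticoncentration of bilinear forms, using a determinant as a potential. This is the closest precedent for Lemmas \ref{lem:sep} and \ref{lem:greedy}. Here the matrix is nonnormal, it can be perturbed only through output feedback, and only $O(n)$ links are available. The recursion in Lemma \ref{lem:code} adapts Spielman's linear-size codes \cite{Spi} to real numbers.

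\section{Dynamical Structure Functions}

Consider a real plant with process noise $w$ and sensor noise $v$,
\begin{equation}\label{plant}
\dot x=Ax+Bu+w,\qquad y=Cx+v,
\end{equation}
and let $G=C(sI-A)^{-1}B$. Matrix norms are spectral norms. The plant belongs to the class $\mathcal G(n,\kappa)$ if it has at most $n$ states, $n$ inputs and $n$ outputs, and there are real matrices $F,L$ such that $A+BF$ and $A+LC$ are Hurwitz and
\begin{gather*}
\|A\|,\ \|B\|,\ \|C\|,\ \|F\|,\ \|L\|\le\kappa,\\
\|(sI-A-BF)^{-1}\|_\infty,\ \|(sI-A-LC)^{-1}\|_\infty\le\kappa .
\end{gather*}
Every stabilizable and detectable plant lies in such a class.

A controller is described by its dynamical structure function $(Q,P)$ \cite{GW,RW}:
\[
\xi=Q\xi+Py,\qquad u=E\xi,\qquad E=\begin{bmatrix}I&0\end{bmatrix}.
\]
The entries of $Q$ and $P$ are proper real rational functions, $Q$ has zero diagonal, and $I-Q(\infty)$ is invertible. A {\em link} is a nonzero entry of $Q$ or $P$. A {\em signal structure} $(Q^{bin},P^{bin})$ specifies which entries may be nonzero. The entries of $\xi$ are {\em nodes}, and nodes that do not drive an actuator are {\em relays}. In the setting of \cite{RW}, a relay is a control input that the plant ignores. The controller's transfer function is $K=E(I-Q)^{-1}P$.

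The controller is {\em stabilizing} if the closed loop is asymptotically stable when each link is given its own minimal realization. Let $T$ be the closed-loop map from $(w,v)$ to $(x,u)$, and let $S=(I-GK)^{-1}$ be the sensitivity function. For $p\in\{2,\infty\}$ define
\[
J_p(n,m,\kappa)=\sup_{\mathcal G(n,\kappa)}\ \inf\ \|T\|_p ,
\]
where the infimum is over stabilizing controllers with at most $m$ links. Their structure may depend on the plant.

\begin{example}\label{ex:central}
With $n$ sensors and actuators, a diagonal controller has $n$ links and a cyclic controller has $2n$. The centralized controller
\[
\hat x=(sI-A-LC)^{-1}(Bu-Ly),\qquad u=F\hat x
\]
has at most $3n^2$ links. With $e=x-\hat x$ it gives $\dot e=(A+LC)e+w+Lv$ and $\dot x=(A+BF)x-BFe+w$. Hence $\|T\|_\infty\le\kappa^{O(1)}$ for $\kappa\ge2$, independently of $n$.
\end{example}

From now on $\Lambda=n\kappa$, all implied constants are absolute, and $a\lesssim b$ means $a\le\Lambda^{O(1)}b$. For a matrix $Z$ with at least as many columns as rows, $\smin(Z)=\min_{\|x\|=1}\|x^*Z\|$.

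\section{Main Result}

Given a plant in $\mathcal G(n,\kappa)$ and a budget of $m$ links, put
\[
d=\min\{n,\lfloor\sqrt m/4\rfloor\},\qquad \ell=\lfloor n/d\rfloor+1 .
\]
We design the controller as follows. The lemmata below specify each step.
\\{\bf Procedure $\mathbb S$}
\begin{enumerate}
\item Close a random static loop with $O(n)$ links, so that the unstable modes become controllable and observable through three channels (Lemmas \ref{lem:code} and \ref{lem:sep}).
\item Create a core with $d+3$ output nodes. Three of them drive these channels. Add links from the others to the actuators one at a time, until the controllability matrix of depth $\ell$ is well conditioned. Connect the sensors to $d+3$ input nodes of the core dually (Lemma \ref{lem:greedy}).
\item Place an observer-based controller in the core (Lemma \ref{lem:core}).
\item Insert a fast first-order lag in every link.
\end{enumerate}

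\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1>0$ such that the following hold for all $n\ge c_1$ and $\kappa\ge c_1$.

(a) Let $m\ge c_1n$. For every plant in $\mathcal G(n,\kappa)$, the choices in Procedure $\mathbb S$ can be made to give a stabilizing controller with at most $m$ links and
\[
\|T\|_2,\ \|T\|_\infty\le(n\kappa)^{c_1(1+n/\sqrt m)} .
\]
Each link is stable, strictly proper, and of order at most $3n+1$. If $m\ge c_1n\log n$, one signal structure with at most $m$ links serves all plants in the class.

(b) There is a plant in $\mathcal G(n,\kappa)$ such that, for every $m\ge1$, every stabilizing controller with at most $m$ links has
\[
\|S\|_\infty,\ \|T\|_2,\ \|T\|_\infty\ge\max\Big\{\sqrt\kappa,\ \frac{\kappa^{c_0n/\sqrt m}}{2n}\Big\}.
\]

In particular, if $\kappa\ge n$ and $m\ge c_1n$, then
\[
J_p(n,m,\kappa)=\kappa^{\Theta(1+n/\sqrt m)},\qquad p\in\{2,\infty\}.
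\]
\end{theorem}

For $\kappa\ge n$, then, no other topology, and no use of unstable or high-order links, improves the worst-case exponent of Procedure $\mathbb S$ by more than a constant factor. We prove four lemmata for part (a) and one for part (b). For part (a) we pad $B$ and $C$ with zeros so that there are exactly $n$ inputs and outputs. Afterwards the added actuators become relays and links from the added sensors are deleted.

A {\em static network} is a directed acyclic graph with real gains on its links, whose inputs have no incoming links and whose outputs have no outgoing links. Its {\em weight} is the sum, over all directed paths, of the absolute value of the product of the gains. Reversing the links transposes the matrix it computes.

\begin{lemma}\label{lem:code}
There is a matrix $\Phi\in\mathbb R^{M\times n}$, $M=O(n)$, computed by a static network with $O(n)$ links and weight $n^{O(1)}$, such that for every $x\in\mathbb C^n$ all but at most $M/5$ entries of $\Phi x$ have modulus at least $n^{-O(1)}\|x\|$.
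\end{lemma}

\begin{proof}
By padding and by taking real or imaginary parts, we may assume that $n$ is a power of two and that $x$ is real with $\|x\|_1=1$. We construct $\Phi_n$ recursively, together with a threshold $\eta_n$ met by four fifths of the entries of $\Phi_nx$.

By \cite[Proposition 6 and the proof of Theorem 1]{BGIKS}, there is a constant $\beta\in(0,1/2)$ with the following property. If $\beta n\ge1$, there is an $(n/2)\times n$ zero-one matrix $H$ with $D$ ones per column, $1\le D=O(1)$, such that $\|Hz\|_1\ge D\|z\|_1/2$ whenever $z$ has at most $\beta n$ nonzero entries.

Suppose at most $\beta n$ entries of $x$ have modulus at least $1/(8n)$. The other entries have $\ell_1$ norm at most $1/8$, so $\|Hx\|_1\ge D(7/16-1/8)\ge1/4$. Thus, for every $x$, at least a fraction $\beta$ of the entries of either $x$ or $\Phi_{n/2}Hx$ have modulus at least
\[
\mu=\min\{1/(8n),\ \eta_{n/2}/4\}.
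\]
If $\beta n<1$, then $x$ itself has this property with $\mu=1/(8n)$, and we omit the second vector. This starts the recursion.

Fix an integer $q$ with $(1-\beta)^q\le1/20$. Form a random linear functional of $x$ by sampling $q$ entries of each of the two vectors, uniformly and independently, and adding them with independent gains uniform on $[-1,1]$. With probability at least $19/20$ some sampled entry has modulus at least $\mu$. Given this, the sum has modulus below $\eta_n:=\mu/20$ with probability at most $1/20$. So each slab $\{a\in\mathbb R^n:|a^Tx|<\eta_n\}$ has probability at most $1/10$.

Slabs form a class of VC dimension $O(n)$. By the uniform convergence theorem \cite{VC}, some sample of $O(n)$ functionals reproduces the probability of every slab to within $1/10$. These are the rows of $\Phi_n$.

The recursion gives $O(n)$ links and $\eta_n\ge n^{-O(1)}$. A path first follows links of the matrices $H$, which have bounded out-degree, and then links into sampling nodes, which have bounded in-degree. Both parts have length $O(\log n)$. So there are $n^{O(1)}$ paths, each of gain at most one in modulus. Merging parallel links does not increase the weight.
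\end{proof}

For $\theta\in[-1,1]^M$ put
\[
K_0=\Phi^T\diag(\theta)\Phi,\qquad A_0=A+BK_0C .
\]
The gain $K_0$ needs $O(n)$ links, and $\|K_0\|\lesssim1$. The next lemma shows that it separates the modes of the plant by a polynomial margin, however many of them coincide in open loop.

\begin{lemma}\label{lem:sep}
There are $\theta\in[-1,1]^M$, $\alpha\in[\frac1{8\kappa},\frac1{4\kappa}]$ and $\Gamma_1,\Gamma_2\in[-1,1]^{n\times3}$ such that $\|(sI-A_0)^{-1}\|\lesssim1$ on the line $\re s=-\alpha$, and for all $\re\lambda\ge-\alpha$,
\begin{gather*}
\smin\begin{bmatrix}\lambda I-A_0&B\Gamma_1\end{bmatrix}\gtrsim1,\\
\smin\begin{bmatrix}\lambda I-A_0^T&C^T\Gamma_2\end{bmatrix}\gtrsim1 .
\end{gather*}
\end{lemma}

\begin{proof}
Let $R=2+\max_\theta\|A_0\|$ and
\[
\Omega=\{\lambda:\re\lambda\ge-1/(2\kappa),\ |\lambda|\le R\}.
\]
The claims are immediate at points of modulus at least $R-1$. Fix $\lambda\in\Omega$ and $0<t\le1/(4\kappa)$. We have $\smin(\lambda I-A-BF)\ge1/(2\kappa)$ and
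\[
\lambda I-A-BF=(\lambda I-A_0)+B(K_0C-F).
\]
So every unit vector $x$ with $\|x^*(\lambda I-A_0)\|\le t$ has $\|x^*B\|\gtrsim1$. Dually, every unit $y$ with $\|(\lambda I-A_0)y\|\le t$ has $\|Cy\|\gtrsim1$.

Write $A_0=A+\sum_i\theta_ib_ic_i^T$, where $b_i$ and $c_i$ are the columns of $B\Phi^T$ and $C^T\Phi^T$. By Lemma \ref{lem:code} there is $\eta\gtrsim1$ such that, for any such $x$ and $y$, each of the inequalities
\begin{equation}\label{large}
|x^*b_i|\ge\eta,\qquad |c_i^Ty|\ge\eta
\end{equation}
fails for at most $M/5$ indices.

Let $s_1\le s_2$ be the two smallest singular values of $\lambda I-A_0$, with $s_2=\infty$ if there is only one state. We claim that for uniformly random $\theta$,
\begin{equation}\label{tails}
\Pr(s_1\le t)\lesssim t,\qquad\Pr(s_2\le t)\lesssim t^3 .
\end{equation}

If $s_1\le t$, some index $i$ satisfies both inequalities (\ref{large}) for some such $x,y$. Suppose that this happens with the same $i$ at two points $\theta,\theta'$ that differ only in coordinate $i$. Marking the objects at $\theta'$ by primes,
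\[
\eta^2|\theta_i-\theta_i'|\le|x'^*(A_0-A_0')y|\le2t .
\]
Fubini's theorem and a union bound over $i$ give the first estimate.

If $s_2\le t$, take matrices $X,Y$ with two orthonormal columns such that $X^*(\lambda I-A_0)$ and $(\lambda I-A_0)Y$ have norm at most $t$. Put $a_i=X^*b_i$ and $f_i=Y^Tc_i$ in $\mathbb C^2$. By (\ref{large}), at most $M/5$ of the $a_i$ are at distance less than $\eta$ from any given complex line through the origin. The same holds for the $f_i$. We can therefore choose three indices in succession, excluding at most $4M/5$ candidates each time, so that
\[
|\det[a_i\ a_j]|\ge\eta^2,\qquad|\det[f_i\ f_j]|\ge\eta^2
\]
for distinct $i,j$ in the triple. Suppose that the same triple $\mathcal I$ arises at two points $\theta,\theta'$ that agree outside $\mathcal I$. Then
\[
\Big\|\sum_{i\in\mathcal I}(\theta_i-\theta_i')a_i'f_i^T\Big\|=\|X'^*(A_0-A_0')Y\|\le2t .
\]
Write $\mathcal I=\{i,j,k\}$, and apply the functionals $\det[a_j'\ \cdot\,]$ on the left and $\det[f_k\ \cdot\,]$ on the right. Only term $i$ survives, so $|\theta_i-\theta_i'|\lesssim t$. This holds for each $i\in\mathcal I$. Fubini's theorem and a union bound over triples give the second estimate.

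Singular values are 1-Lipschitz in $\lambda$, and $\Omega$ has a $(t/2)$-net of size $\lesssim t^{-2}$. Taking $t$ to be a suitable negative power of $\Lambda$, we get $s_2\gtrsim1$ throughout $\Omega$ with probability at least $3/4$. By (\ref{tails}) and Markov's inequality, the area integral $\int_\Omega s_1^{-1/2}$ is $\lesssim1$ with probability at least $3/4$. Fix $\theta$ with both properties.

There are at most $n$ eigenvalues, so we can choose $\alpha$ with the line $\re s=-\alpha$ at distance at least $\varrho=1/(16\kappa(n+1))$ from all of them. The function $s_1^{-1/2}=\|(\lambda I-A_0)^{-1}\|^{1/2}$ is subharmonic off the spectrum. The mean value inequality on discs of radius $\varrho/2$ gives the bound on the line.

Finally, take $\Gamma_1$ uniformly at random, fix $\lambda\in\Omega$, and let $x_0$ be a unit left singular vector for $s_1$. Suppose a unit vector $x$ satisfies $\|x^*[\lambda I-A_0\ \ B\Gamma_1]\|\le t$, where $t\le\min\{1/(4\kappa),s_2/2\}$. Then $s_1\le t$, so $\|x_0^*B\|\gtrsim1$. The component of $x$ orthogonal to $x_0$ has norm at most $t/s_2$, so $\|x_0^*B\Gamma_1\|\lesssim t$. The three columns of $\Gamma_1$ are independent, and hence this has probability $\lesssim t^3$. The same net argument yields $\Gamma_1$. The choice of $\Gamma_2$ is dual.
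\end{proof}

We now replace $A$ by $A+\alpha I$, and so $A_0$ by $A_0+\alpha I$. A design for this shifted plant gives one for the original plant by substituting $s+\alpha$ for $s$ in every link. This preserves stability and our bounds on the closed right half plane. The matrices $A+BF$ and $A+LC$ remain Hurwitz, with resolvent norms at most $2\kappa$.

The resolvent of $A_0$ is now $\lesssim1$ on the imaginary axis. Integrating it around a right half-disc shows that the unstable spectral projection is $\lesssim1$. After a real change of coordinates with condition number $\lesssim1$, we have
\[
A_0=\begin{bmatrix}A_u&0\\0&A_s\end{bmatrix},\quad B=\begin{bmatrix}B_u\\B_s\end{bmatrix},\quad C=\begin{bmatrix}C_u&C_s\end{bmatrix},
\]
with $-A_u$ and $A_s$ Hurwitz. Let $N$ be the size of $A_u$. If $N=0$, steps 2 and 3 are omitted, so assume $N\ge1$.

There is $\delta\le1$ with $\delta\gtrsim1$ such that
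\begin{equation}\label{pbh}
\|g^*(aA_u-bI)\|+\|g^*B_u\Gamma_1\|\ge\delta\|g\|
\end{equation}
for all $g\in\mathbb C^N$ and all complex $a,b$ with $|a|+|b|=1$. This is immediate if $|a|\le1/(4+4\|A_u\|)$. Otherwise put $\lambda=b/a$. Use Lemma \ref{lem:sep} if $\re\lambda\ge0$, and the maximum principle for the resolvent of $A_u$ if $\re\lambda<0$.

Let $\oint$ denote integration counterclockwise around the half-disc $\{\re s\ge0,\ |s|\le\|A_u\|+1\}$. For a stable real scalar function $f$, the matrix $f(A_u)=\frac1{2\pi\iu}\oint f(s)(sI-A_u)^{-1}ds$ is real and has norm $\lesssim\|f\|_\infty$. When the actuators are driven through a stable filter $V$, the unstable modes see the input matrix
\[
\hat B=\frac1{2\pi\iu}\oint(sI-A_u)^{-1}B_uV(s)\,ds .
\]
The following lemma is the sequential part of the design.

\begin{lemma}\label{lem:greedy}
There is a stable real $n\times d$ matrix $V_1$ with at most $2n$ nonzero entries, common denominator $\det(sI-A-BF)$, and $\|V_1\|_\infty\lesssim1$, such that $V=[\Gamma_1\ V_1]$ gives
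\[
\smin(\mathcal C)\ge\Lambda^{-O(\ell)},\quad\mathcal C=\begin{bmatrix}\hat B&A_u\hat B&\cdots&A_u^{\ell-1}\hat B\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
We first show that a single link can act on any given direction. Put $R_F=(sI-A-BF)^{-1}$ and $Y=(K_0C-F)R_F$, so that $(sI-A_0)R_F+BY=I$. Take the upper left block, multiply it on the left by $(sI-A_u)^{-1}$, and integrate. With $Y_u$ the first $N$ columns of $Y$, this gives
\[
\frac1{2\pi\iu}\oint(sI-A_u)^{-1}B_uY_u(s)\,ds=I .
\]
Hence for every real unit vector $g$ there is an index $i$ such that the $i$th entry $f$ of $Y_ug$ satisfies
\begin{equation}\label{reach}
|g^Tf(A_u)B_ue_i|\ge1/n,\qquad\|f\|_\infty\lesssim1 .
\end{equation}

Start with $V_1=0$. Each step will add $tf$ to one entry of $V_1$, with $|t|\le1$ and $f$ of this form. During the first $2N$ steps, $\|[I\ \ \mathcal C]\|\le R_0$ for a fixed $R_0=\Lambda^{O(\ell)}$. Set
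\[
\beta=\frac{\delta^\ell}{2n\sqrt d},\qquad\tau=\frac{\beta^2}{8n^2R_0},
\]
and define $\vol(\mathcal C)=\det(\tau^2I+\mathcal C\mathcal C^T)^{1/2}$. We claim that whenever $\smin(\mathcal C)\le\tau$, some step multiplies this volume by at least $\beta/(2n\tau)$. Two such steps multiply it by at least $2R_0/\tau$, while it stays between $\tau^N$ and $R_0^N$. So after fewer than $2N$ steps we have $\smin(\mathcal C)>\tau=\Lambda^{-O(\ell)}$, as required.

To prove the claim, take a real unit vector $h$ with $\|h^T\mathcal C\|\le\tau$. There are $\ell d>N$ columns of $\mathcal C$ that come from $V_1$. So there is a real unit vector $p$, supported on these columns, with $\mathcal Cp=0$. Let $p_{jk}$ be its entry for the $j$th column of $V_1$ and the power $A_u^k$, and put $p_j(z)=\sum_kp_{jk}z^k$. Choose $j$ with $\sum_k|p_{jk}|\ge d^{-1/2}$, and factor
\[
p_j(z)=c\prod_{k=1}^{r}(a_kz-b_k),\qquad|a_k|+|b_k|=1,\quad r<\ell .
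\]
The coefficients of each partial product have $\ell_1$ norm at most one. Hence $|c|\ge d^{-1/2}$, and the rows $g_k^*=h^T\prod_{i\le k}(a_iA_u-b_iI)$ satisfy $\|g_k^*B_u\Gamma_1\|\le\tau$. By (\ref{pbh}), $\|g_{k+1}\|\ge\delta\|g_k\|-\tau$. So $\|g_r\|\ge\delta^\ell-\ell\tau\ge\delta^\ell/2$, and
\[
\|h^Tp_j(A_u)\|\ge\delta^\ell/(2\sqrt d).
\]
Apply (\ref{reach}) to the direction of this real row, obtaining $i$ and $f$. Adding $tf$ to entry $(i,j)$ of $V_1$ changes $\mathcal C$ to $\mathcal C+t\Delta$, where
\[
|h^T\Delta p|=|h^Tp_j(A_u)f(A_u)B_ue_i|\ge\beta .
\]

Put $W(t)=[\tau I\ \ \mathcal C+t\Delta]$. Let the columns of $O$ be an orthonormal basis of the row space of $W(0)$, and let $Z=W(0)O$. Then $|\det Z|=\vol(\mathcal C)$ and $\|h^TZ\|\le2\tau$, so $\|Z^{-1}\Delta p\|\ge\beta/(2\tau)$. Let $a$ be the unit vector along $Z^{-1}\Delta p$. The unit vector $\hat p=(0,p)$ lies in the kernel of $W(0)$, so
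\[
O_a=O(I-aa^T)+\hat pa^T
\]
has orthonormal columns. Therefore $\psi(t)=\det(W(t)O_a)$ is a polynomial of degree at most $N$ with $|\psi(t)|\le\vol(\mathcal C+t\Delta)$.

The matrix $W(0)O_a=Z(I-aa^T)$ has adjugate $aa^T\adj Z$. Jacobi's formula gives
\[
|\psi'(0)|=|\det Z|\,|a^TZ^{-1}\Delta p|\ge\vol(\mathcal C)\,\beta/(2\tau).
\]
Bernstein's inequality $|\psi'(0)|\le N\max_{[-1,1]}|\psi|$ now proves the claim.
\end{proof}

Applied to the transposed plant, the lemma gives a stable $(d+3)\times n$ sensor filter $U$. The matrix
\[
\hat C=\frac1{2\pi\iu}\oint U(s)C_u(sI-A_u)^{-1}ds
\]
satisfies the corresponding observability bound. Each of $U$ and $V$ uses at most $5n$ links. We next design the core, with input $q$ and output $r$.

\begin{lemma}\label{lem:core}
There are stable square matrices $Q_c,P_c$ of size $d+3$, with entries of order at most $3n$ and norms at most $\Lambda^{O(\ell)}/(1+|s|)$ on $\re s\ge0$, such that the equations
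\begin{gather*}
(sI-A_0)x=BVr+w_1,\qquad q=UCx+w_2,\\
r=Q_cr+P_cq+w_3
\end{gather*}
define a stable map from $(w_1,w_2,w_3)$ to $(x,q,r)$ of $H_\infty$ norm at most $\Lambda^{O(\ell)}$.
\end{lemma}

\begin{proof}
The Gramian
\[
W_c=\frac1{2\pi}\int_{\mathbb R}(\iu\omega I-A_u)^{-1}\hat B\hat B^T(\iu\omega I-A_u)^{-*}d\omega
\]
has norm $\lesssim1$ and satisfies $A_uW_c+W_cA_u^T=\hat B\hat B^T$. For $0\le k<\ell$, the function $f_k=s^k/(s+1)^\ell$ has $H_2$ norm at most one. Moving the contour to the imaginary axis and applying the Cauchy--Schwarz inequality gives $\|h^Tf_k(A_u)\hat B\|^2\le h^TW_ch$ for real $h$. Summing over $k$,
\[
\ell\,h^TW_ch\ge\smin(\mathcal C)^2\,\|h^T(A_u+I)^{-\ell}\|^2 .
\]
So $\|W_c^{-1}\|\le\Lambda^{O(\ell)}$. With $\hat F=-\hat B^TW_c^{-1}$, the matrix $A_u+\hat B\hat F=-W_cA_u^TW_c^{-1}$ is Hurwitz. Its resolvent is at most $\Lambda^{O(\ell)}/(1+|s|)$ on $\re s\ge0$. Dually, there is $\hat L$ of norm at most $\Lambda^{O(\ell)}$ for which $R_L=(sI-A_u-\hat L\hat C)^{-1}$ obeys the same bound.

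For stable $f$, the function $(sI-A_u)^{-1}(f(s)I-f(A_u))$ has no poles in $\re s\ge0$. Hence
\begin{align*}
T_1&=(sI-A_u)^{-1}(B_uV-\hat B),\\
T_2&=(UC_u-\hat C)(sI-A_u)^{-1}
\end{align*}
are stable, and their norms are $\lesssim1$. Split $x=(x_u,x_s)$ and $w_1=(w_u,w_s)$, and put $\zeta=x_u-T_1r$ and $R_s=(sI-A_s)^{-1}$. The first two equations become
\begin{gather*}
(sI-A_u)\zeta=\hat Br+w_u,\qquad x_s=R_s(B_sVr+w_s),\\
q=\hat C\zeta+G_sr+w_4,
\end{gather*}
where
\begin{align*}
G_s&=T_2\hat B+UC_uT_1+UC_sR_sB_sV,\\
w_4&=w_2+T_2w_u+UC_sR_sw_s .
\end{align*}

Choose $Q_c=\hat FR_L(\hat B+\hat LG_s)$ and $P_c=-\hat FR_L\hat L$. Then $r=\hat F\hat\zeta+w_3$, where $\hat\zeta=R_L(\hat Br-\hat L(q-G_sr))$. Substitution gives
\begin{gather*}
\zeta-\hat\zeta=R_L(w_u+\hat Lw_4),\\
(sI-A_u-\hat B\hat F)\zeta=w_u+\hat Bw_3-\hat B\hat F(\zeta-\hat\zeta).
\end{gather*}
These equations express every signal as a stable function of the disturbances, with the claimed bound.

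The entries of $G_s$ have a common denominator made of those of $U$, $V$ and $R_s$, of degree at most $3n-N$. The factor $R_L$ adds at most $N$.
\end{proof}

We turn to the lower bound. Let $\nu=\lfloor n/2\rfloor$, and let $Z_1,Z_2$ be $\nu\times\nu$ matrices of independent standard real Gaussians. Put
\begin{equation}\label{random}
X_i=4I+Z_i/\sqrt\nu,\qquad X=X_1^{-1}X_2 .
\end{equation}
The event $\mathcal E$ that $\|Z_1\|,\|Z_2\|\le3\sqrt\nu$ has probability at least $1-2e^{-\nu/2}$ \cite{DS}. On $\mathcal E$, the singular values of $X_1$ and $X_2$ lie in $[1,7]$.

Let $\mathcal V_m$ be the set of complex $\nu\times\nu$ matrices $E(I-Q)^{-1}P$, where $Q$ and $P$ are constant complex matrices with at most $m$ nonzero entries in total and any number of relays. This set contains the value of a controller with $m$ links at all but finitely many complex frequencies, whatever its order. To measure its size we use the following result from \cite{War,PR}.

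\begin{theorem}\label{thm:warren}
A family of $q\ge r$ real polynomials of degree at most $D\ge1$ in $r$ variables realizes at most $(O(Dq/r))^r$ sign vectors in $\{-,0,+\}^q$.
\end{theorem}

\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_2\ge1$ with the following property. Let $\nu\ge2$, $0<\rho\le2^{-8}$, $k=\lceil c_2\sqrt m\rceil$ and $\tau=\rho^{\nu/k}$, and suppose $k\le\nu$ and $\tau\le1/\nu$. On $\mathcal E$, outside an event of probability at most $2^{-\nu}$, every $\tilde K\in\mathcal V_m$ with $\smin(I-X\tilde K)\ge\tau$ satisfies
\[
|\det(I-X\tilde K)|\ge(\rho^2/14)^\nu .
\]
\end{lemma}

\begin{proof}
Put $R=[X_1\ \ {-X_2}]$ and
\[
O=\begin{bmatrix}I\\ \tilde K\end{bmatrix}(I+\tilde K^*\tilde K)^{-1/2},\qquad\Pi=OO^* .
\]
Thus $\Pi$ is the orthogonal projection onto the graph of $\tilde K$. The matrices $RO$ and $R\Pi$ have the same $\nu$ singular values. Define
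\[
\Psi(\Pi)=\prod_{i=1}^\nu\max\{\sigma_i(R\Pi),\tau\}.
\]
We bound $\Psi$ for one projection and then for all of them.

Fix $\tilde K$. For $j\le\nu-k$, let $\delta_j$ be the distance from row $j$ of $RO$ to the span of the earlier rows. Condition on the earlier rows of $R$, and put $q=\nu-j+1>k$. Then $\delta_j^2\ge z^T\Pi'z$, where $z^T$ is row $j$ of $R$ and $\Pi'$ is a fixed complex orthogonal projection of rank $q$. Since $z$ is real, we may replace $\Pi'$ by its entrywise real part. This is $(\Pi'+\overline{\Pi'})/2\succeq\Pi'/2$, so it has $q$ eigenvalues of size at least $1/2$.

The vector $z$ is Gaussian with covariance $I/\nu$. Bounding its density on the span of the corresponding $q$ eigenvectors gives
\[
\Pr(\delta_j\le t)\le(2e\nu t^2/q)^{q/2}.
\]
So the conditional mean of $\delta_j^{-k/2}$ is at most $2(2e\nu/q)^{k/4}$. Using $\nu^\nu/\nu!\le e^\nu$,
\[
\mathbb E\prod_{j\le\nu-k}\delta_j^{-k/2}\le2^\nu(2e^2)^{\nu k/4}\le16^{\nu k/2}.
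\]
The product $\prod_j\delta_j$ is the volume spanned by $\nu-k$ rows, and is at most the product of the $\nu-k$ largest singular values. Hence $\Psi\ge\tau^k\prod_j\delta_j$, where $\tau^k=\rho^\nu$. By Markov's inequality,
\begin{equation}\label{one}
\Pr\big(\Psi(\Pi)<\rho^{2\nu}\big)\le(16\rho)^{\nu k/2}\le\tau^{k^2/4}.
\end{equation}

Next we construct a net. Since $m\le\nu^2$ and at most $2m$ relays touch a link, there are $\nu^{O(m)}$ choices for the positions of the links. Fix one. Then $\Pi=Y(Y^*Y)^{-1}Y^*$, where
\[
Y=\begin{bmatrix}\det(I-Q)\,I\\E\adj(I-Q)P\end{bmatrix}.
\]
So the $8\nu^2$ real and imaginary parts of the entries of $\Pi$ have the form $a_i/b$ with $b=\det(Y^*Y)>0$. Here $a_i$ and $b$ are polynomials of degree $\nu^{O(1)}$ in $2m$ real variables.

Apply Theorem \ref{thm:warren} to the polynomials $a_i-tb$, with $t$ in a grid of mesh $\tau/(40\nu)$ covering $[-1,1]$. Two projections with the same sign vector differ by at most $\tau/10$ in norm. So the projections arising from $\mathcal V_m$ have a deterministic $(\tau/10)$-net of size at most
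\[
(\nu^{O(1)}/\tau)^{2m}\le\tau^{-O(m)}\le\tau^{-k^2/8},
\]
if $c_2$ is large enough. By (\ref{one}), $\Psi\ge\rho^{2\nu}$ on the whole net, except with probability at most $\tau^{k^2/8}=\rho^{\nu k/8}\le2^{-\nu}$.

On $\mathcal E$ we have $\|R\|\le10$. Passing to the nearest point of the net therefore changes each factor of $\Psi$ by a factor of at most two. Thus $\Psi\ge(\rho^2/2)^\nu$ for all $\tilde K\in\mathcal V_m$. Finally,
\[
X_1(I-X\tilde K)=RO\,(I+\tilde K^*\tilde K)^{1/2}.
\]
The $i$th singular value of this matrix is at least $\sigma_i(RO)$, by the right side, and at least $\tau$, by the left side. Hence $7^\nu|\det(I-X\tilde K)|\ge\Psi(\Pi)$.
\end{proof}

We can now prove Theorem \ref{thm:main}.

\begin{proof}
{\em Part (a).} We work with the shifted plant. Assemble the controller
\begin{gather*}
u=K_0y+Vr,\qquad q=Uy,\\
r=Q_cr'+P_cq,\qquad r'=r,
\end{gather*}
realizing $K_0$ by the network of Lemma \ref{lem:code}, the gains $\theta_i$, and the reversed network. The copies $r'$ avoid self-loops. There are at most $O(n)+2(d+3)^2+d+3\le m$ links when $c_1$ is large. All are stable and of order at most $3n$. Call this controller $(Q,P)$, and for a scalar $\phi$ define
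\[
\mathcal M(s,\phi)=\begin{bmatrix}sI-A&-BE\\-\phi PC&I-\phi Q\end{bmatrix}.
\]
All estimates below are on $\re s\ge0$.

The inverse of $\mathcal M(s,1)$ maps disturbances at the plant state and at every node to $(x,\xi)$. The static network has polynomial weight, so Lemma \ref{lem:core} shows that this inverse is stable and bounded by $\Lambda^{O(\ell)}$. If $N=0$, the same follows from the resolvent bound for $A_0$.

Now multiply every link by $\phi(s)=1/(1+\mu s)$. Deleting the links of $Q_c$ from $Q$ leaves an acyclic matrix $Q_0$. Summing over paths gives $\|(I-\phi Q_0)^{-1}\|\le\Lambda^{O(\ell)}$ whenever $|\phi|\le1$. Also $\|Q-Q_0\|\le\Lambda^{O(\ell)}/(1+|s|)$. A Neumann series and a Schur complement therefore give
\begin{equation}\label{inverse}
\|\mathcal M(s,\phi(s))^{-1}\|\le\Lambda^{O(\ell)}
\end{equation}
for $|s|\ge\gamma$, where $\gamma=\Lambda^{O(\ell)}$ does not depend on $\mu>0$. For $|s|\le\gamma$ we have $|\phi(s)-1|\le\mu\gamma$. A choice $\mu=\Lambda^{-O(\ell)}$ gives (\ref{inverse}) there too, by comparison with $\mathcal M(s,1)$.

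Up to a nonzero constant, the closed-loop characteristic polynomial is $\det\mathcal M$ times the product of the link denominators. It is therefore Hurwitz. Moreover,
\[
T=\diag(I,E)\,\mathcal M^{-1}\diag(I,\phi P),
\]
and the identity $\mathcal M^{-1}\mathcal M=I$ gives
\[
s\,\mathcal M^{-1}\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}+\mathcal M^{-1}\begin{bmatrix}A\\ \phi PC\end{bmatrix}.
\]
Together with the decay of $\phi$, this yields $\|T(s)\|\le\Lambda^{O(\ell)}/(1+|s|)$. Undoing the shift and the change of coordinates preserves this bound. Both norm estimates follow, since $\ell=O(1+n/\sqrt m)$.

Only the positions of the links in $V_1$ and in its dual depend on the plant. To fix them we use generalized connectors \cite{Tho}. These are acyclic graphs with $k$ inputs, $k$ outputs and $O(k\log k)$ edges, in which any assignment of inputs to outputs, with repetitions allowed, is realized by vertex-disjoint trees. Take $k=2n$. One connector distributes the core outputs to $2n$ filter links, and a reversed connector sums the results into the required actuators. Tree edges get gain one and the other edges gain zero. The sensor side is treated in the same way. This adds $O(n\log n)$ permitted links and polynomially many nonzero paths, so the preceding argument still applies.

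{\em Part (b).} Take $X$ from (\ref{random}), put $\epsilon=8/\kappa$, and let
\begin{equation}\label{hard}
G(s)=g(s)X,\qquad g(s)=\frac{s-1-\epsilon}{s^2-1}.
\end{equation}
We use the realization
\[
A=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\ \ B=\begin{bmatrix}X\\X\end{bmatrix},\ \ C=\begin{bmatrix}-\frac\epsilon2I&(1+\frac\epsilon2)I\end{bmatrix}.
\]
Choose $F=[-2X^{-1}\ \ 0]$ and $L=[\frac\kappa2I\ \ 0]^T$. Then $A+BF$ and $A+LC$ are block triangular with diagonal blocks $-I$. Their resolvent norms are at most $3$ and $3+\kappa/2$. On $\mathcal E$ we have $\|X\|,\|X^{-1}\|\le7$, so the plant lies in $\mathcal G(n,\kappa)$.

Put $\rho=(238/\kappa)^{1/2}$, which is at most $2^{-8}$ for large $\kappa$. With probability at least $1-2e^{-\nu/2}-\nu^22^{-\nu}$, the event $\mathcal E$ occurs and the conclusion of Lemma \ref{lem:rigid} holds for every $m$ satisfying its hypotheses. Fix such an $X$.

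Consider a stabilizing controller with at most $m$ links. Since $SG=gSX$ is stable, $S(1)=0$. Since $KS$ is stable and $S=I+GKS$, we have $S(1+\epsilon)=I$. The function $\det(S(s)/(s-1))$ is thus analytic on $|s-1|\le1/2$ and equals $\epsilon^{-\nu}$ at $1+\epsilon$. By the maximum principle, $|\det S|\ge(\kappa/16)^\nu$ somewhere on the circle $|s-1|=1/2$. By continuity, this circle contains a point $s_0$ at which all links are finite, $I-Q(s_0)$ is invertible, and
\begin{equation}\label{det}
|\det S(s_0)|>(\kappa/17)^\nu=(14/\rho^2)^\nu .
\end{equation}
In particular, $\|S(s_0)\|\ge\kappa/17$.

The matrix $\tilde K=g(s_0)K(s_0)$ lies in $\mathcal V_m$, because the scalar can be absorbed in $P$. Also $S(s_0)=(I-X\tilde K)^{-1}$. Define $k$ and $\tau$ as in Lemma \ref{lem:rigid}. If $k\le\nu$ and $\tau\le1/\nu$, that lemma and (\ref{det}) force $\|S(s_0)\|>1/\tau$. If $k>\nu$, then $1/\tau\le1/\rho\le\kappa/17$. If $\tau>1/\nu$, then $1/(\nu\tau)<1$. In every case,
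\[
\|S(s_0)\|\ge\max\{\kappa/17,\ 1/(\nu\tau)\},
\]
and $1/\tau\ge\kappa^{\nu/(4k)}\ge\kappa^{c_0n/\sqrt m}$ for an absolute $c_0>0$.

Since $\re s_0\ge1/2$, we have $\|S(s_0)\|\le\|S\|_\infty$ and $\|T(s_0)\|\le\min\{\|T\|_2,\|T\|_\infty\}$. The matrix $S-I$ is $C$ times a block of $T$, and $\|C\|\le2$. So $\|T(s_0)\|\ge\|S(s_0)\|/4$, which proves (b) for large $c_1$.

For $\kappa\ge n$, the two bounds in (b) give
\[
J_p^4\ge\kappa^{3/2}\,\kappa^{c_0n/\sqrt m}/(2n)\ge\kappa^{1/4+c_0n/\sqrt m}.
\]
Together with (a), this proves the last assertion.
\end{proof}

\section{Specific Examples}

We now revisit the two structures studied in \cite{RW}. The first explains why relays are used in Theorem \ref{thm:main}. The second shows how far stabilizability can be from an acceptable cost.

\subsection{Controllers with a cyclic structure}

Corollary 1 of \cite{RW} asserts that a cycle, with diagonal $P$, can stabilize every stabilizable and detectable square plant. This fails for repeated unstable modes when $n\ge3$. The obstruction is a rank condition of the kind found in \cite{AC,PS}.

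\begin{example}
Take any signal structure with $n$ sensors, $n$ actuators and no relays, in which some node, say node 1, has fewer than $n$ incoming links. Let $\mathcal I$ consist of node 1 and the nodes linked into it. There is a set $\mathcal J$ of $|\mathcal I|$ sensors, none of which is linked into node 1. The plant
\[
\dot x=x+u_{\mathcal I},\qquad y_{\mathcal J}=x,
\]
with all other outputs zero, lies in $\mathcal G(n,2)$. Since $K=QK+P$, the row of node 1 in the submatrix $K_{\mathcal{IJ}}$ is a combination of its other rows. So $\det K_{\mathcal{IJ}}$ vanishes identically. The closed-loop map $T_{xw}$ from $w$ to $x$ satisfies
\[
(s-1)T_{xw}-I=K_{\mathcal{IJ}}T_{xw}.
\]
If it were stable, the left side would be invertible near $s=1$, while the right side is singular. No controller with this structure stabilizes the plant.
\end{example}

Each node of the cycle has two incoming links, so the example applies to it. More generally, a fixed structure without relays needs at least $n^2$ links to stabilize all these plants. With relays, Theorem \ref{thm:main} provides a fixed structure with $O(n\log n)$ links.

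\subsection{Systems that a diagonal controller stabilizes only at exponential cost}

\begin{corollary}
Fix $\kappa\ge c_1$ and $a\ge1$. With probability $1-e^{-\Omega(n)}$ as $n\to\infty$, the plant (\ref{hard}) has the following properties, where implied constants may depend on $\kappa$ and $a$.
\begin{enumerate}
\item A diagonal controller stabilizes it.
\item A centralized controller achieves $\|S\|_\infty=O(1)$.
\item Every stabilizing controller with at most $an$ links has $\|S\|_\infty\ge e^{\Omega(\sqrt n)}$.
\item Every stabilizing controller with $\|S\|_\infty\le n^a$ has $\Omega(n^2/\log^2n)$ links.
\end{enumerate}
\end{corollary}

\begin{proof}
The only unstable eigenvalue of $A$ is $1$. Under the diagonal feedback $u=y$, the characteristic polynomial is $\det((s^2-1)I-(s-1-\epsilon)X)$. At $s=1$ it equals $\det(\epsilon X)\ne0$. So there is no unstable fixed mode, and a dynamic diagonal stabilizer exists by \cite{WD}. The second claim follows from Example \ref{ex:central}. The last two follow from Theorem \ref{thm:main}(b), with the probability given in its proof.
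\end{proof}

A test for the existence of a diagonal stabilizer succeeds on these plants. Yet no structure with $O(n)$ links, whether a cycle, a grid or an expander, gives them a sensitivity peak polynomial in $n$.

\section{Conclusion}

We have shown that the worst-case optimal $H_2$ or $H_\infty$ cost of an LTI controller with $m$ scalar links, relays allowed, is $\kappa^{\Theta(1+n/\sqrt m)}$ for large $n$, $\kappa\ge n$ and $m\ge c_1n$. A sequential design with a dense core, a sparse periphery and stable links of linear order attains this rate.

The constants in the exponent have not been optimized, and we do not claim that the procedure is practical as it stands. For fixed $\kappa$, the upper bound has an additional factor $\log n$ in the exponent, and we do not know whether it is needed. The hard plants are dense, so the corresponding law for plants that are themselves sparse networks is not settled here. Time-varying and nonlinear controllers are also outside the scope of the lower bound.

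\end{document}
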